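# Uniqueness of Weights and the Exact Order of Smoothness of Pareto Fronts in Calm Multiobjective Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We study multiobjective programs with $\ell\ge2$ objectives, $n\ge\ell$ variables, data of class $C^s$ with $s\ge2$, and a compact feasible region. The only regularity assumption is calmness, that is, the existence of an exact penalty. Let $m=n-\ell+1$ and $s>m$. We prove that at almost every point of the Pareto front the weights of the KKT multipliers are unique and the front has a Taylor expansion of every order less than $s^2/((m+1)s-m)$. For calm programs this number cannot be increased, and the condition $s>m$ cannot be dropped. For each order between 1 and this number we also find the sharp bound for the Hausdorff dimension of the exceptional set. The main tool is a theorem on the optimal value of problems in which a Lipschitz semialgebraic function is composed with a $C^s$ map.

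Keywords: Multiobjective programming; uniqueness of KKT multipliers; calmness; Pareto front; optimal value function; Hausdorff dimension.

## 1 Introduction

Let $n\ge\ell\ge2$ and $s\ge2$ be integers, and let $f:\mathbb R^n\to\mathbb R^\ell$, $g:\mathbb R^n\to\mathbb R^p$ and $h:\mathbb R^n\to\mathbb R^{p'}$ be of class $C^s$. This paper deals with the program

$$\min{}_{\operatorname{int}\mathbb R^\ell_+}\ f(x)\quad\text{subject to}\quad x\in X:=\{x\in\mathbb R^n:\ g(x)\le0,\ h(x)=0\},\tag{1}$$

where $X$ is nonempty and compact. A point $\bar x\in X$ is a *vector minimum point* if no $x\in X$ satisfies $f_k(x)<f_k(\bar x)$ for every $k$. The values of $f$ at these points form the *Pareto front* $\mathcal F$. A *KKT multiplier* at $\bar x$ is a solution $(\theta,\lambda,\mu)$ of

$$\sum_k\theta_k\nabla f_k(\bar x)+\sum_i\lambda_i\nabla g_i(\bar x)+\sum_j\mu_j\nabla h_j(\bar x)=0,$$

$$\lambda_ig_i(\bar x)=0,\qquad\theta\ge0,\qquad\lambda\ge0,\qquad\sum_k\theta_k=1.$$

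We call $\theta$ its vector of *weights*.

For scalar programs, Kyparisis [11] showed that the multiplier is unique exactly when the strict Mangasarian–Fromovitz constraint qualification $(SMFCQ)$ holds. Bigi and Castellani [3] observed that, with several objectives, $(SMFCQ)$ only characterizes the uniqueness of $(\lambda,\mu)$ for given weights. They characterized full uniqueness by a stronger condition $(SMFRC)$, and deduced a second order optimality condition with a fixed multiplier.

The weights are the trade-off rates between the objectives, and one expects them to be the normal vector of a smooth front. However, uniqueness at a point gives little smoothness at that point.

**Example 1.1** Let $X=[-1,1]\times[-\frac12,\frac12]$ and

$$f_1(x)=\tfrac14x_1^4-x_1x_2+x_2,\qquad f_2(x)=\tfrac14x_1^4-x_1x_2-x_2.$$

The origin is a vector minimum point with a unique KKT multiplier. The front has equation $z_1+z_2=-\frac32|(z_1-z_2)/2|^{4/3}$, so it has no expansion of order greater than $4/3$ at $z=0$.

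We therefore ask on how much of the front the weights are unique, and how smooth the front is there.

Answers are known under additional assumptions. Transversality gives smoothness for generic data [14, 15], and stratification gives it for semialgebraic data [8]. When the optimal value is semiconcave, Alexandrov's theorem [1] gives two derivatives almost everywhere. Sard theorems for Pareto critical values are proved in [2]. The closest work in method is that of Yomdin [18, 19], who approximates maxima of smooth families by semialgebraic functions. To our knowledge, the exact order for arbitrary $C^s$ data has not been determined.

We need an assumption which ensures that multipliers exist. Set $\mathbf 1=(1,\dots,1)$ and

$$v(x):=\sum_i\max\{g_i(x),0\}+\sum_j|h_j(x)|.$$

**Definition 1.1** Problem (1) is *calm* when there are a neighbourhood $U$ of $X$ and $L\ge0$ such that for each $x\in U$ some $x'\in X$ satisfies

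$$f(x')\le f(x)+Lv(x)\mathbf 1.$$

This is a vector form of Clarke's calmness [6], written as exactness of a penalty as in [4]. It holds whenever $\operatorname{dist}(x,X)\le Cv(x)$ near $X$. In particular, it holds for affine constraints, and when the Mangasarian–Fromovitz constraint qualification $(MFCQ)$ holds on $X$ [12].

In a calm problem, a vector minimum point $\bar x$ minimizes $\max_k(f_k-f_k(\bar x))+Lv$ on $U$. Hence it has a KKT multiplier.

**Definition 1.2** Let (1) be calm and $\alpha>1$. The front is *regular of order $\alpha$* at $z\in\mathcal F$ when there are a polynomial $P$ on $\mathbb R^\ell$ and a constant $C$ such that

- every KKT multiplier at every $\bar x\in X$ with $f(\bar x)=z$ has weights $\theta=\nabla P(z)$;
- for all $z'$ near $z$,
$$P(z')\ge-C|z'-z|^\alpha\ \text{ if }z'\in f(X),\qquad|P(z')|\le C|z'-z|^\alpha\ \text{ if }z'\in\mathcal F.$$

We denote by $S_\alpha$ the set of points of $\mathcal F$ where this fails.

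At a regular value the weights are unique, so the conditions $(SMFCQ)$ and $(SMFRC)$ of [3] are equivalent at all the corresponding minimum points. Moreover, the front agrees up to order $\alpha$ with a smooth hypersurface normal to the weights.

Let $\mathcal H^r$ and $\dim$ denote Hausdorff measure and dimension. Put $m:=n-\ell+1$ and

$$\kappa(\alpha):=\frac{\alpha-1}{s-1}+\frac{m\alpha}{s},\qquad\alpha^*:=\frac{s^2}{(m+1)s-m},\tag{2}$$

so that $\kappa(\alpha^*)=1$. Our main result is the following.

**Theorem 1.1** *Let $\alpha>1$.*

*(i) Every calm problem (1) satisfies*

$$\dim S_\alpha\le\ell-2+\max\Big\{\frac{m+1}{s},\ \kappa(\alpha)\Big\}.\tag{3}$$

*If $s>m$ and $\alpha<\alpha^*$, then $\mathcal H^{\ell-1}(S_\alpha)=0$.*

*(ii) If $s>m$ and $\alpha\le\alpha^*$, the right-hand side of (3) is the supremum of $\dim S_\alpha$ over all calm problems with the given $n$, $\ell$ and $s$.*

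*(iii) If $s\le m$ or $\alpha>\alpha^*$, some calm problem with the given $n$, $\ell$ and $s$ has $\mathcal H^{\ell-1}(S_\alpha)>0$.*

No convexity, genericity or second order condition is required, and the number of constraints plays no role. Two questions are left open. We do not know whether $S_{\alpha^*}$ is always null when $s>m$. Also, the examples which attain $\kappa(\alpha)$ violate $(MFCQ)$, so we do not claim that this term is sharp in that smaller class.

Section 2 proves the underlying theorem on optimal values. Part (i) is deduced in Section 3, and parts (ii) and (iii) are proved in Section 4.

## 2 Taylor expansions of optimal value functions

In this section $m,d\ge1$ are arbitrary, and $\kappa$ and $\alpha^*$ are given by (2). Let $c:\mathbb R^m\times\mathbb R^d\to\mathbb R^q$ be of class $C^s$, and let $\Psi:\mathbb R^q\to\mathbb R$ be Lipschitz and semialgebraic. We study the locally Lipschitz function

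$$w(y):=\min_{x\in[0,1]^m}\Psi(c(x,y)).\tag{4}$$

This format includes finite minimax problems and the usual exact penalties of nonlinear and semidefinite programs. We say that $w$ has an *expansion of order $\alpha$* at $y$ if $w(y')=P(y')+O(|y'-y|^\alpha)$ for some polynomial $P$.

Following Yomdin [18, 19], we replace $c$ by its Taylor polynomials on small cubes. Counting these cubes suggests the order $s/(m+1)$. To reach $\alpha^*$, we control the slope of the resulting error as well as its size.

We call a semialgebraic set or function *tame* when the number and the degrees of the polynomials describing it are bounded independently of all scales and locations. The coefficients are unrestricted. We use the following standard facts; see [7] for the first two.

- **(T1)** Anything defined from tame objects by a fixed first order formula is tame. A tame family of nonempty sets has a tame selection.
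- **(T2)** For fixed $k$, a tame function on a cube is $C^k$ outside a closed tame set with empty interior. A tame subset of a line has a bounded number of components. A tame function on such a subset is $C^1$ and monotone on each of a bounded number of intervals, which cover the subset up to finitely many points.
- **(T3)** If a cube of side $\sigma$ in $\mathbb R^d$ is divided into closed cubes of side $\rho$, a tame subset $E$ meets at most $\rho^{-d}\operatorname{vol}E+C(\sigma/\rho)^{d-1}$ of them.

For (T3), note that a cube meeting $E$ either lies in $E$ or meets its boundary. The boundary lies in an algebraic hypersurface of bounded degree. Inside the large cube, the $\sqrt d\rho$-neighbourhood of such a hypersurface has volume at most $C\rho\sigma^{d-1}$ by [17].

**Lemma 2.1** *Let $a$ be a tame function on a cube $I\subset\mathbb R^d$ of side $\sigma$, divided into cubes of side $\rho$. Let $A>0$ and $k\ge1$. On all but $C(\sigma/\rho)^{d-1}$ of these cubes, either $|a|>A$ everywhere, or $a$ is $C^k$ and*

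$$|\partial^\beta a|\le A\rho^{-|\beta|},\qquad|\beta|\le k.$$

*The constant $C$ is independent of $A$, $\sigma$ and $\rho$.*

*Proof.* Let $N\supset\partial I$ be a closed tame set with empty interior outside which $a$ is $C^k$. For $|\beta|<k$ and $i\le d$, put

$$E_{\beta,i}:=\{y\in I\setminus N:\ |\partial^\beta a(y)|\le A\rho^{-|\beta|},\ |\partial_i\partial^\beta a(y)|>A\rho^{-|\beta|-1}\}.$$

A line parallel to the $i$-th axis meets this set in a bounded number of intervals, each of length at most $2\rho$. Hence $\operatorname{vol}E_{\beta,i}\le C\rho\sigma^{d-1}$.

By (T3), we may discard the cubes which meet $N$, some $E_{\beta,i}$, or the boundary of $\{|a|\le A\}$. On each remaining cube, either $|a|>A$ everywhere or $|a|\le A$ everywhere. In the second case the bounds follow by induction on $|\beta|$. □

Let $\Lambda\ge2$ be an integer. A *grid cube* is a closed cube obtained from the unit cube by repeatedly dividing the sides into $\Lambda$ equal parts. One such division produces the *children* of a cube. A *box* is a product $Q\times I$ of grid cubes $Q\subset\mathbb R^m$ and $I\subset\mathbb R^d$ with the same side.

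Below, $C_0\ge1$ denotes a constant which depends on the data but not on $\Lambda$ or on the scale.

**Lemma 2.2** *Let $Q\times I$ be a box of side $\sigma$, and let $u(y):=\min_{x\in Q}\Psi(c(x,y))$. There is a tame function $a$ on $I$ such that $|u-a|\le C_0\sigma^s$ and, on all but $C_0\Lambda^{d-1}$ children of $I$, the function $u-a$ is Lipschitz with constant $C_0\Lambda\sigma^{s-1}$.*

*Proof.* Write $c=P+e$, where $P$ is the Taylor polynomial of degree $s-1$ at the centre of the box. On the box, $|e|\le M\sigma^s$ and $e$ is $M\sigma^{s-1}$-Lipschitz, with $M$ depending only on $c$.

Let $L$ be a Lipschitz constant of $\Psi$ and let $x_Q$ be the centre of $Q$. For $\xi=(\xi',\xi'')\in[-1,1]^m\times[-1,1]^q$, define

$$V(y,\xi):=\min_{x\in Q}\big\{\Psi(P(x,y)+M\sigma^s\xi'')+LM\sigma^{s-1}|x-x_Q-\sigma\xi'|\big\}.$$

This function is tame and Lipschitz, and its Lipschitz constant in $\xi$ is at most $C\sigma^s$. Put $a:=V(\cdot,0)$ and $W(y,\xi):=V(y,\xi)-a(y)$. Then $|u-a|\le C\sigma^s$ and $|W|\le C\sigma^s$. No constant in this proof depends on $\Lambda$.

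Let $\Omega$ be an open tame set of full measure on which $W$ is $C^1$, and put

$$E_i:=\{y\in I:\ |\partial_{y_i}W(y,\xi)|>\Lambda\sigma^{s-1}\text{ for some }\xi\text{ with }(y,\xi)\in\Omega\}.$$

Take a line $y(t)$ parallel to the $i$-th axis, with unit speed. For $y(t)\in E_i$, choose a corresponding $\xi(t)$ by tame selection. Except at finitely many such $t$,

$$\Lambda\sigma^{s-1}<\Big|\frac{d}{dt}W(y(t),\xi(t))\Big|+C\sigma^s\Big|\frac{d\xi}{dt}\Big|.$$

By piecewise monotonicity and the bounds on $W$ and $\xi$, the integral of the right-hand side is at most $C\sigma^s$. So $E_i$ meets the line in a set of length at most $C\sigma/\Lambda$. By (T3), at most $C\Lambda^{d-1}$ children meet $\bigcup_iE_i$.

Let $J$ be any other child. Then $W(\cdot,\xi)$ is $\sqrt d\Lambda\sigma^{s-1}$-Lipschitz on $J$ for almost every $\xi$, and hence for every $\xi$ by continuity.

Given $y_0,y\in J$, let $x_0$ attain $u(y_0)$. Choose $\xi$ with $x_Q+\sigma\xi'=x_0$ and $M\sigma^s\xi''=e(x_0,y_0)$. The definition of $V$ and the Lipschitz bound on $e$ give

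$$V(y_0,\xi)\le u(y_0),\qquad u(y)\le V(y,\xi)+LM\sigma^{s-1}|y-y_0|.$$

Therefore

$$(u-a)(y)-(u-a)(y_0)\le W(y,\xi)-W(y_0,\xi)+LM\sigma^{s-1}|y-y_0|\le C\Lambda\sigma^{s-1}|y-y_0|.$$

Exchanging $y$ and $y_0$ completes the proof. □

We now have to take the minimum over many boxes. The known bounds for lower envelopes [13] do not apply, because two of our functions may cross arbitrarily often. The next lemma gets around this by merging functions whose slopes nearly agree.

**Lemma 2.3** *Let $1<\alpha<s$, $k\ge1$ and $\tau>0$. If $\Lambda$ is large enough, there is a constant $C$ with the following property. For every $R=\Lambda^{-t}$ with $t\ge1$ an integer, on all but $CR^{-(d-1+\kappa(\alpha)+\tau)}$ grid cubes of side $R$ there is a $C^k$ function $a$ with*

$$|w-a|\le CR^\alpha,\qquad|\partial^\beta a|\le CR^{-|\beta|}\quad(|\beta|\le k).\tag{5}$$

*Proof.* Here $C$, $K_1$ and $K_2$ may depend on $\Lambda$, but not on $t$. Let $\varepsilon$ and $\eta$ be the largest powers of $1/\Lambda$ with

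$$\varepsilon^s\le R^\alpha,\qquad\eta^{s-1}\le R^{\alpha-1}.$$

Then $R\le\varepsilon\le\eta\le1$ and $\eta^{-1}\varepsilon^{-m}\le CR^{-\kappa(\alpha)}$.

Call a function $\phi$ on a cube *$K$-flat* if

$$|\phi(y)-\phi(y')|\le KR^{\alpha-1}(|y-y'|+R)\quad\text{for all }y,y'.$$

A minimum of finitely many $K$-flat functions is $K$-flat.

A *$K$-piece* is a continuous function $u\ge w$ on a grid cube of side $\sigma\ge R$, such that $u-a$ is $K$-flat for a tame function $a$ with $|a|\le C$. We call $a$ the *tame part* of the piece, and $(\sigma/R)^{d-1}$ its *cost*. The piece is *active* at $y$ if $u(y)=w(y)$. All the tame parts below are restrictions of functions given by Lemma 2.2, so their complexity does not depend on $\Lambda$.

*Step 1: covering by pieces.* Start with the $\eta^{-m-d}$ boxes of side $\eta$. Given a box $Q\times I$ of side $\sigma>\varepsilon$, apply Lemma 2.2.

- On each child of $I$ which is not exceptional, keep the restriction of $u$ as a piece.
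- For each exceptional child $J$, continue with all the boxes $Q'\times J$, where $Q'$ is a child of $Q$.

For a box of side $\varepsilon$, keep $u$ itself as a piece. By the choice of $\eta$ and $\varepsilon$, all these functions are $K_1$-pieces for a fixed $K_1$.

Each box produces at most $C_0\Lambda^{m+d-1}$ new boxes. So at most $C_0^t\eta^{-1}\sigma^{-(m+d-1)}$ boxes of side $\sigma$ occur, and the total cost of the pieces is at most

$$Ct\,C_0^t\,\eta^{-1}\varepsilon^{-m}R^{1-d}\le Ct\,C_0^tR^{-(d-1+\kappa(\alpha))}.\tag{6}$$

Following the boxes which contain a minimizer in (4), we obtain the following property.

(∗) For every grid cube $J_0$ of side $R$ and every $y\in J_0$, some piece whose cube contains $J_0$ is active at $y$.

*Step 2: comparison of two pieces.* Let $u,u'$ be $K$-pieces on a cube $I$ of side $\sigma>R$, with tame parts $a,a'$. We claim that on all but $C_0\Lambda^{d-1}$ children of $I$, the difference $u-u'$ either has no zero or is $C_0\Lambda K$-flat.

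We may assume that $u-u'$ has a zero $y_0\in I$. Put $b:=a-a'-(a-a')(y_0)$. At every zero of $u-u'$ we have

$$|b|\le A:=2K(\sqrt d+1)R^{\alpha-1}\sigma.$$

Apply Lemma 2.1 to $b$, with $k=1$ and $\rho=\sigma/\Lambda$. On a child which is not exceptional and contains a zero of $u-u'$, we get $|\nabla b|\le\sqrt dA\Lambda/\sigma$. Since $u-u'-b$ is $2K$-flat, the claim follows.

*Step 3: merging.* Call the pieces of Step 1 *ordinary*. We process the grid cubes $I$ of side greater than $R$, from the largest to the smallest.

The *pattern* of an ordinary piece on $I$ is the set of children of $I$ in which it is active somewhere. For each nonempty pattern $S$ which occurs, choose one piece $u_S$ with that pattern. If $u$ has pattern $S$ and $J\in S$, then $u-u_S$ takes both a nonpositive and a nonnegative value on $J$, so it has a zero there. By Step 2, $u-u_S$ is $C_0\Lambda K_1$-flat on all but $C_0\Lambda^{d-1}$ of the cubes $J\in S$.

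For each such $S$ and each $J\in S$, treat the pieces with pattern $S$ as follows.

- Take the minimum on $J$ of all those $u$ for which $u-u_S$ is $C_0\Lambda K_1$-flat on $J$. This is a $K_2$-piece with the tame part of $u_S$, where $K_2:=(1+C_0\Lambda)K_1$. Call it *reserved*.
- Restrict each of the other pieces to $J$, and keep it as an ordinary piece.

Then delete the ordinary pieces on $I$. Property (∗) is preserved. Reserved pieces are never merged again, so their constant remains $K_2$.

An ordinary piece is passed to at most $C_0\Lambda^{d-1}$ children, which multiplies its cost by at most $C_0$. Each $u_S$ produces at most $\Lambda^d$ reserved pieces. By (6), the total cost of all the pieces ever produced is at most

$$B:=Ct^2C_0^{2t}R^{-(d-1+\kappa(\alpha))}.$$

A grid cube is the domain of at most $2^{\Lambda^d}$ reserved pieces. Hence it is contained in the domain of at most $Ct$ of them.

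*Step 4: counting.* We discard three families of grid cubes of side $R$.

First, we discard the cubes which still carry an ordinary piece. There are at most $B$ of them.

Second, consider a reserved piece $u$ on a cube of side $\sigma$, and a reserved piece $u'$ whose cube contains that of $u$. Apply Step 2 to this pair, then apply it again on each exceptional child, and so on. At most $C_0^t(\sigma/R)^{d-1}$ cubes of side $R$ remain exceptional, and we discard them. Summing over all pairs gives at most $Ct\,C_0^tB$ cubes.

Third, apply Lemma 2.1 to the tame part of each reserved piece, with $\rho=R$ and with $A$ a common bound for the tame parts. We discard the exceptional cubes, at most $CB$ in all.

Altogether, at most $Ct^3C_0^{3t}R^{-(d-1+\kappa(\alpha))}$ cubes are discarded. This is within the required bound when $\Lambda^\tau>C_0^3$.

Let $J_0$ be a remaining cube. By (∗), at each of its points a reserved piece defined on all of $J_0$ is active. Fix one such piece $u_0$. If another one $u$ is active somewhere in $J_0$, then $u-u_0$ has a zero in $J_0$, and so it is $C_0\Lambda K_2$-flat there. Hence $|u-u_0|\le CR^\alpha$ on $J_0$. It follows that $|w-u_0|\le CR^\alpha$ on $J_0$, and the tame part of $u_0$ plus a constant satisfies (5). □

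**Theorem 2.1** *Let $w$ be given by (4) and let $\alpha>1$. The set of points where $w$ has no expansion of order $\alpha$ has Hausdorff dimension at most $d-1+\kappa(\alpha)$. In particular, it is Lebesgue null when $\alpha<\alpha^*$.*

*Proof.* We may assume $\alpha<\alpha^*$ and restrict attention to $(0,1)^d$. Choose $\alpha<\alpha_1<\alpha_2<\alpha^*$ with $\alpha_1$ not an integer, and note that $\alpha^*<s$. Choose also $\tau>0$ and an integer $k$ with $k(\alpha_2/\alpha_1-1)\ge\alpha_2$.

For each $R=\Lambda^{-t}$, apply Lemma 2.3 with exponent $\alpha_2$ to the $2^d$ grids translated by the vectors of $\{0,R/2\}^d$. The constants are uniform under these translations. Let $Z$ be the set of points which lie in a discarded cube for infinitely many $t$. Since $\sum_t\Lambda^{-t\tau}<\infty$,

$$\mathcal H^{d-1+\kappa(\alpha_2)+2\tau}(Z)=0.$$

Let $y\in(0,1)^d\setminus Z$. For large $t$, the ball $B(y,R/4)$ lies in a cube of one of the grids, and (5) holds on this cube with exponent $\alpha_2$. Put $r_t:=R^{\alpha_2/\alpha_1}$, and let $P_t$ be the Taylor polynomial of $a$ at $y$ of degree $k-1$. Then

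$$|w-P_t|\le CR^{\alpha_2}+C(r_t/R)^k\le Cr_t^{\alpha_1}\quad\text{on }B(y,r_t).$$

We conclude by the argument of Campanato [5]. Equivalence of norms on polynomials gives

$$|\partial^\beta(P_{t+1}-P_t)(y)|\le Cr_t^{\alpha_1-|\beta|},$$

and the sequence $r_t$ is geometric. For $|\beta|<\alpha_1$, the numbers $\partial^\beta P_t(y)$ therefore converge, with error $O(r_t^{\alpha_1-|\beta|})$. For $|\beta|>\alpha_1$, they are $O(r_t^{\alpha_1-|\beta|})$. The limits define a polynomial $P$ of degree less than $\alpha_1$ with $|w-P|=O(r_t^{\alpha_1})$ on $B(y,r_t)$. So $w$ has an expansion of order $\alpha$ at $y$.

Letting $\alpha_2\downarrow\alpha$ and $\tau\downarrow0$ gives the bound. □

## 3 Uniqueness of the weights and regularity of the front

We return to problem (1), with $d:=\ell-1$ and $m=n-d$. For $x\in X$, let $\Theta(x)$ be the space of all $\nu\in\mathbb R^\ell$ such that $\sum_k\nu_k\nabla f_k(x)$ is a linear combination of the gradients of the constraints active at $x$, equalities included. This space contains the weights of every KKT multiplier at $x$. Put

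$$\Sigma:=\{x\in X:\ \dim\Theta(x)\ge2\}.$$

We use Federer's form of Sard's theorem [10, 3.4.3]: a $C^s$ map on a manifold of dimension $n'>r$ sends the points where its rank is at most $r$ to a set of $\mathcal H^{r+(n'-r)/s}$ measure zero.

**Lemma 3.1** *The set $f(\Sigma)$ has $\mathcal H^{\ell-2+(m+1)/s}$ measure zero.*

*Proof.* For each subfamily of the constraints, the points where its members vanish and have independent gradients form a $C^s$ manifold of dimension at most $n$. There are finitely many such manifolds.

Given $x\in\Sigma$, choose a maximal subfamily of active constraints with independent gradients at $x$, and let $M$ be its manifold. Every $\nu\in\Theta(x)$ annihilates the image of the differential of $f|_M$ at $x$. So this differential has rank at most $\ell-2$.

If $\dim M>\ell-2$, Federer's theorem applies, and $\dim M-(\ell-2)\le m+1$. Otherwise $\dim f(M)\le\ell-2$. □

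Away from $f(\Sigma)$, the front lies locally in the graph of a function of the form (4). This gives the first part of the main theorem.

*Proof of Theorem 1.1 (i).* Put $\Pi z:=(z_1-z_\ell,\dots,z_d-z_\ell)$, and use $(\Pi z,z_\ell)$ as coordinates on $\mathbb R^\ell$. Fix $z^0\in\mathcal F\setminus f(\Sigma)$.

At each point $x$ of the compact set $X\cap f^{-1}(z^0)$, the space $\Theta(x)$ is spanned by a vector of weights. So it contains no nonzero vector whose components sum to zero. Hence $\Pi\circ f$ has rank $d$ at $x$.

By the implicit function theorem and compactness, there are a cube $I$ centred at $\Pi z^0$ and finitely many $C^s$ charts $\Gamma_i$ with the following properties.

- Each $\Gamma_i$ is defined near $[0,1]^m\times I$ and takes values in $U$.
- $\Pi f(\Gamma_i(u,y))=y$.
- The union $O$ of the sets $\Gamma_i((0,1)^m\times\operatorname{int}I)$ contains $X\cap f^{-1}(z^0)$.

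Since $X$ is compact, $O$ contains $X\cap f^{-1}(N)$ for some open neighbourhood $N$ of $z^0$. Define

$$w(y):=\min_{u\in[0,1]^m}\ \min_i\ (f_\ell+Lv)(\Gamma_i(u,y)),\qquad y\in I.$$

This function has the form (4). Indeed, $c$ lists the compositions of $f_\ell$, $g$ and $h$ with the charts, extended by a cutoff, and $\Psi$ is piecewise linear. We claim that

$$z_\ell\ge w(\Pi z)\ \text{ on }f(X)\cap N,\qquad z_\ell=w(\Pi z)\ \text{ on }\mathcal F\cap N.\tag{7}$$

The inequality follows from the choice of $N$. If it is strict at $z$, some $x\in U$ satisfies $f(x)+Lv(x)\mathbf 1=z-t\mathbf 1$ with $t>0$. Calmness then gives $x'\in X$ with $f(x')\le z-t\mathbf 1$, so $z\notin\mathcal F$. This proves (7).

Now let $z\in(\mathcal F\cap N)\setminus f(\Sigma)$, and suppose that $w$ has an expansion $P_0$ of order $\alpha$ at $\Pi z$. By (7), the polynomial $P(z'):=z'_\ell-P_0(\Pi z')$ satisfies the second condition of Definition 1.2.

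Let $\bar x\in X$ with $f(\bar x)=z$. Since $\bar x\in O$, we have $f_\ell+Lv\ge w\circ\Pi\circ f$ near $\bar x$. Thus

$$P(f(x))+Lv(x)\ge-C|x-\bar x|^\alpha$$

near $\bar x$, with equality at $\bar x$. If $\zeta$ is orthogonal to all the active gradients, then $v(\bar x+t\zeta)=o(t)$, and so $\nabla(P\circ f)(\bar x)\zeta=0$. Hence $\nabla P(z)\in\Theta(\bar x)$. This space is a line, and the components of $\nabla P(z)$ sum to 1. Therefore every KKT multiplier at $\bar x$ has weights $\nabla P(z)$, and $z\notin S_\alpha$.

Since $w$ is Lipschitz, Theorem 2.1 and (7) give

$$\dim\big((S_\alpha\cap N)\setminus f(\Sigma)\big)\le\ell-2+\kappa(\alpha).$$

Countably many of the sets $N$ cover $\mathcal F\setminus f(\Sigma)$. Together with Lemma 3.1, this proves both assertions. □

## 4 Sharpness of the bounds

The examples use Cantor sets in the manner of Whitney [16]. Fix $0<\gamma<1/2$. Starting from $[0,1]^m$, replace each cube by its $2^m$ corner cubes of relative side $\gamma$, and label these $0,\dots,2^m-1$. Generation $t$ consists of $2^{mt}$ cubes of side $\gamma^t$, separated by at least a constant times $\gamma^t$. So there is a smooth function $d_t$ which equals the label on each cube of generation $t$ and satisfies

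$$|\partial^\beta d_t|\le C_\gamma\gamma^{-t|\beta|},\qquad|\beta|\le s.\tag{8}$$

**Theorem 4.1** *Let $s>m\ge1$ and $\alpha>1$. There are a constant $L$ and $C^s$ functions $\varphi$ on $\mathbb R^m\times\mathbb R$ and $\psi$ on $\mathbb R^m$ such that*

$$w(y):=\min\{\psi(x):\ x\in[0,1]^m,\ \varphi(x,y)=0\}=\min_{x\in[0,1]^m}\{\psi(x)+L|\varphi(x,y)|\}\tag{9}$$

*has no expansion of order $\alpha$ at any point of a set $E\subset[0,1]$, where*

- *$\dim E\ge\kappa(\alpha)$ if $\alpha\le\alpha^*$;*
- *$E$ has positive length if $\alpha>\alpha^*$.*

*The Lipschitz constant of $w$ can be made arbitrarily small.*

*Proof.* We construct blocks indexed by $j\ge1$. Each block makes $w$ dip below zero near a discrete set $T_j$.

*Step 1: parameters of a block.* We omit the index $j$ where possible. Take $\gamma<1/2$ and a large integer $D$, and put $\varepsilon:=\gamma^D$ and $N:=2^{mD}$. For a number $\eta<1$ specified below, put

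$$\Delta_t:=\min\{\eta2^{-mt},\ \gamma^{st}\eta^{1-s}\}\quad(0\le t\le D),\qquad R:=\Delta_D,$$

$$T:=\eta\mathbb Z+\Big\{\sum_{t=1}^Di_t\Delta_t:\ i_t\in\{0,\dots,2^m-1\}\Big\}.$$

We have $\Delta_0=\eta$ and $\Delta_{t+1}\le2^{-m}\Delta_t$. So distinct points of $T$ are at least $R$ apart, and $T$ has $N$ points in each period.

If $\alpha\le\alpha^*$, take $1<\alpha_j<\alpha$ with $\alpha_j\to\alpha$, and $\gamma=\gamma_j\to1/2$. Define $\eta$ by $\eta^{s-1}=\varepsilon^{s(\alpha_j-1)/\alpha_j}$, and put

$$\kappa_j:=\frac{\alpha_j-1}{s-1}+\frac{m\alpha_j}{s}\cdot\frac{\log2}{\log(1/\gamma_j)}.$$

Then $\kappa_j<1$ and $\kappa_j\to\kappa(\alpha)$. Moreover, $R=\varepsilon^{s/\alpha_j}$ and $\eta/N=R^{\kappa_j}$.

If $\alpha>\alpha^*$, put $\eta:=\varepsilon N^{1/s}$. Then $\Delta_t=\eta2^{-mt}$ for all $t$, and $T=R\mathbb Z$. Moreover, $\varepsilon^s=R^{\alpha'}$, where

$$\alpha':=\frac{s\log(1/\gamma)}{\log(1/\gamma)+m(1-1/s)\log2}.$$

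Since $\alpha'\to\alpha^*$ as $\gamma\to1/2$, we can fix $\gamma$ with $\alpha'<\alpha$.

In both cases $R\eta^{s-1}=\varepsilon^s$. Put

$$R':=2^{-j}R,\qquad A:=D^{-s-1}\eta^s,\qquad\delta:=AR'/\eta=2^{-j}D^{-s-1}\varepsilon^s.$$

For fixed $j$, as $D\to\infty$ we have $\eta\to0$, $\delta\to0$ and $\delta/R^\alpha\to\infty$.

*Step 2: functions of a block.* Let $Q_i$ be the cubes of generation $D$, with centres $x^i$. Choose smooth functions as follows.

- The function $\omega$ equals $(x_1-x_1^i)/\varepsilon$ on each $Q_i$, and $|\partial^\beta\omega|\le C_\gamma\varepsilon^{-|\beta|}$ for $|\beta|\le s$.
- The function $\chi$ is fixed and supported in $[-\frac14,\frac14]^m$, with $0\le\chi\le1=\chi(0)$.
- The function $\chi_0$ is fixed, equals 1 on $[0,1]^m$, and is supported in $(-1,2)^m$.

Define

$$H:=\sum_{t=1}^D\Delta_td_t+R'\omega,$$

$$\varphi_j(x,y):=A\chi_0(x)\sin\frac{\pi(y-H(x))}{\eta},\qquad\psi_j(x):=-\delta\sum_i\chi\Big(\frac{x-x^i}{\varepsilon}\Big).$$

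For $|\beta|\le s$ we have

$$\Delta_t/\eta\le\min\{1,(\gamma^t/\eta)^s\}\le(\gamma^t/\eta)^{|\beta|}.$$

By (8), $|\partial^\beta(H/\eta)|\le C_\gamma D\eta^{-|\beta|}$. The chain rule gives $\|\varphi_j\|_{C^s}\le C_\gamma AD^s\eta^{-s}=C_\gamma/D$. Also $\|\psi_j\|_{C^s}\le C\delta\varepsilon^{-s}\le C/D$.

If $\psi_j(x)\ne0$ and $\varphi_j(x,y)=0$, then $\operatorname{dist}(y,T)\le R'/4$. If $y\in T$, some centre $x^i$ satisfies $\varphi_j(x^i,y)=0$ and $\psi_j(x^i)=-\delta$.

Next we check that the penalty is exact. Let $\psi_j(x)\ne0$, so that $x$ lies in the middle half of some $Q_i$. Put $r:=\operatorname{dist}(y-H(x),\eta\mathbb Z)$. Then

$$|\varphi_j(x,y)|\ge2Ar/\eta=2\delta r/R'.$$

If $r\ge R'/4$, this gives $\psi_j(x)+2|\varphi_j(x,y)|\ge0$. If $r<R'/4$, moving $x_1$ by $\pm\varepsilon r/R'$ gives a point $x'\in Q_i$ with $\varphi_j(x',y)=0$ and

$$\psi_j(x')\le\psi_j(x)+\operatorname{Lip}(\chi)\,|\varphi_j(x,y)|.$$

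*Step 3: superposition.* Fix disjoint cubes $B_j\subset(0,1)^m$. Move the $j$-th block by the affine change of $x$ which maps $[-1,2]^m$ onto $B_j$. Set $R_0:=1$, and choose the integers $D_j$ successively so large that

- the moved functions have $C^s$ norms at most $2^{-j}\epsilon_0$, where $\epsilon_0>0$ is arbitrary;
- $\delta_j\ge jR_j^\alpha$, and $\delta_j\le\delta_{j-1}/j$ for $j\ge2$;
- $\eta_j\le2^{-j}R_{j-1}^{\,j}/100$.

Let $\varphi$ and $\psi$ be the sums of the moved functions. They are of class $C^s$ and vanish at $x=0$, so $w\le0$. By Step 2, (9) holds with $L=\max\{2,\operatorname{Lip}(\chi)\}$. Consequently $w$ is $L\epsilon_0$-Lipschitz. Put

$$E:=\{y\in[0,1]:\ R_j'/3\le\operatorname{dist}(y,T_j)\le R_j\text{ for all }j\}.$$

Let $y\in E$ and $I_j:=[y-R_j,y+R_j]$. For $i<j$ we have $R_j<R_i'/12$, so $I_j$ stays at distance greater than $R_i'/4$ from $T_i$. Hence $|w|\le\delta_{j+1}$ at the points of $I_j$ whose distance from $T_j$ exceeds $R_j'/4$. These points fill at least half of $I_j$. On the other hand, $I_j$ contains a point of $T_j$, where $w\le-\delta_j$.

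Suppose that $w$ has an expansion $P$ of order $\alpha$ at $y$. Then $|w-P|=o(\delta_j)$ on $I_j$, so $P=o(\delta_j)$ on half of $I_j$. By the Remez inequality, the maximum of a polynomial of fixed degree on an interval is bounded by a constant times its supremum on any subset of half the length. Thus $P=o(\delta_j)$, and hence $w=o(\delta_j)$, on all of $I_j$. This is a contradiction.

*Step 4: size of $E$.* If $\alpha>\alpha^*$, then $T_j=R_j\mathbb Z$. The set $[0,1]\setminus E$ therefore has length at most $\sum_j\frac23\,2^{-j}(1+2R_j)<1$.

Let $\alpha\le\alpha^*$, and consider the $j$-th block. The function

$$t\mapsto\kappa_j\log\Delta_t-\log(\eta2^{-mt})$$

is concave, nonnegative at $0$ and zero at $D$. Hence $\eta2^{-mt}\le\Delta_t^{\kappa_j}$ for $0\le t\le D$.

Group the points of $T$ by their period and their first $t-1$ digits. An interval of length $\rho\in[\Delta_t,\Delta_{t-1}]$ meets at most three groups, each with $N2^{-m(t-1)}$ points. So any interval $I$ of length $\rho\in[R_j,\eta_j]$ satisfies

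$$\#(T_j\cap I)\le C(N_j/\eta_j)\rho^{\kappa_j},\tag{10}$$

where $C$ depends only on $m$.

Starting from $[0,1]$, keep at stage $j$ the intervals $a+[R_j/3,2R_j/3]$, with $a\in T_j$, which lie in an interval of stage $j-1$. The limit set is contained in $E$. Each interval of stage $j-1$ contains at least $C^{-1}R_{j-1}N_j/\eta_j$ intervals of stage $j$. Dividing mass equally among them defines a probability measure $\mathfrak m$ on $E$.

If $I$ has length $\rho\in[R_j,\eta_j]$, then (10) and $\eta_j\le R_{j-1}^{\,j}$ give

$$\mathfrak m(I)\le C\rho^{\kappa_j}/R_{j-1}\le C\rho^{\kappa_j-1/j}.$$

In particular, each interval of stage $j$ has mass at most $CR_j^{\kappa_j-1/j}$. If $I$ has length $\rho\in[\eta_{j+1},R_j]$, the periodicity of $T_{j+1}$ then gives

$$\mathfrak m(I)\le C(\rho/R_j)R_j^{\kappa_j-1/j}\le C\rho^{\kappa_j-1/j}.$$

By the mass distribution principle [9, Chapter 4], $\dim E\ge\lim_j\kappa_j=\kappa(\alpha)$. □

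Adding $d-1$ dummy parameters in (9) shows that Theorem 2.1 is sharp for $s>m$. It remains to pass to multiobjective programs. The two terms of (3) need one example each.

**Example 4.1** Let $s>m$. Take $\varphi$, $\psi$, $w$ and $E$ from Theorem 4.1, with $w$ Lipschitz of constant at most $1/\ell$. In the $n$ variables $(x,y)\in\mathbb R^m\times\mathbb R^d$, consider

$$X=\{(x,y)\in[0,1]^m\times[-1,2]^d:\ \varphi(x,y_1)=0\},$$

$$f_\ell=\psi(x)-\frac1\ell\sum_{k=1}^dy_k,\qquad f_k=f_\ell+y_k\quad(k\le d).$$

This problem is calm. Indeed, projecting a nearby point onto the box changes $f$ and $\varphi$ by at most a constant times $v$. Inside the box, we can use (9) with $y$ fixed.

We have $\Pi f=y$ and $\sum_kf_k=\ell\psi$. A feasible point with $\psi(x)>w(y_1)$ is not a vector minimum point. Conversely, let $\psi(x)=w(y_1)$, and suppose that a feasible $(x',y')$ strictly improves every objective. Then

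$$|y_1-y_1'|<\sum_k\big(f_k(x,y)-f_k(x',y')\big)\le\ell\big(w(y_1)-w(y_1')\big)\le|y_1-y_1'|,$$

which is impossible. So the front is the graph of $w(y_1)-\frac1\ell\sum_ky_k$ over $[-1,2]^d$.

Suppose that the front is regular of order $\alpha$ over an interior point $y$. Since $\nabla P\cdot\mathbf 1=1$ there, the zero set of $P$ is locally a smooth graph in the same coordinates. It follows that $w$ has an expansion of order $\alpha$ at $y_1$. Therefore

$$\Pi(S_\alpha)\supset E\times[0,1]^{d-1}.$$

This gives $\dim S_\alpha\ge\ell-2+\kappa(\alpha)$ for $\alpha\le\alpha^*$, and $\mathcal H^{\ell-1}(S_\alpha)>0$ for $\alpha>\alpha^*$.

**Example 4.2** This is the classical obstruction to Sard's theorem [10, 16]. Construct the functions $d_t$ in $\mathbb R^{m+1}$ instead of $\mathbb R^m$. Choose $0<r<\gamma^s$ with $r\le2^{-m-1}$, and put $u:=\sum_{t\ge1}r^td_t$.

By (8), $u$ is of class $C^s$. Its gradient vanishes on the limit Cantor set. The values of $u$ on that set form a self-similar set $G$ with

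$$\dim G=\frac{(m+1)\log2}{\log(1/r)}.$$

If $s>m$, this can be made arbitrarily close to $(m+1)/s$. If $s\le m$, we can take $r=2^{-m-1}$, and then $G=[0,1]$.

Use the $n$ variables $(x,y_2,\dots,y_d)\in X:=[-1,2]^n$, with $x\in\mathbb R^{m+1}$. Write $y_1:=u(x)$ and put

$$f_\ell=-\frac1\ell\sum_{k=1}^dy_k,\qquad f_k=f_\ell+y_k\quad(k\le d).$$

The problem is calm. Since $\sum_kf_k=0$, every feasible point is a vector minimum point. At an interior point with $\nabla u(x)=0$, any $\theta\ge0$ with

$$\theta_1+\theta_\ell=2/\ell,\qquad\theta_k=1/\ell\quad(1<k<\ell)$$

is a vector of weights. Hence $\Pi(S_\alpha)\supset G\times[0,1]^{d-1}$ for every $\alpha>1$.

These two examples prove parts (ii) and (iii) of Theorem 1.1.

**Remark 4.1** Let $k\ge2$ be an integer. We have $\alpha^*>k$ for $s\ge k(m+1)$, and $\alpha^*<k$ for $s=k(m+1)-1$. Therefore the front of every calm $C^s$ program with $n$ variables and $\ell$ objectives is regular of order $k$ almost everywhere if and only if $s\ge k(n-\ell+2)$.
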